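# Tensor network ranks of non-linear dynamical laws under time evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The governing equation of a locally interacting chain has a tensor train representation of constant rank. Time series, however, sample the flow of that equation. We ask how the ranks grow when the law is replaced by its time-$t$ map. For quantum spin chains they are at most $e^{O(t)}$ at fixed accuracy. We show that for classical chains the worst case is $e^{\Theta(t^2)}$, even on bounded trajectories. This rate is attained in the uniform norm by every Fermi–Pasta–Ulam–Tsingou chain with a confining, non-convex potential, although its law has rank at most four. It is attained in mean square by an explicit cubic chain. Accuracy is much cheaper than time. For analytic chains of any length, error $e^{-L}$ is achieved with rank $\exp O(t^2+\sqrt{tL\log L})$, and the exponent $1/2$ of $L$ is optimal.

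## I. Introduction

A dynamical system can be learned through its governing equation $\dot x=f(x)$, or through the map $x(0)\mapsto x(t)$ that relates two snapshots. For the first route, locality provides efficient hypothesis sets. Building on Ref. [2], Goeßmann *et al.* [1] proved that one-dimensional interacting systems have tensor train (TT) ranks independent of the number of variables, and that a selection tensor lets their components share cores. Fuksa *et al.* [3] extended this to further interactions.

The second route includes Koopman methods [4], and Ref. [1] closes by asking whether physically motivated tensor networks can serve these as well. This depends on a prior question.

**Problem 1** (Ranks of the flow). *Given a one-dimensional interacting system, which ranks are needed to represent $x(0)\mapsto x(t)$ with error $\epsilon$?*

With finitely many states per site, much is known. A light cone contains $O(t)$ sites, so an evolved local observable has rank $e^{O(t)}$ at fixed accuracy [5]. The technique of Arad *et al.* [6] gives bounds of the form $\exp\tilde O(\sqrt{\log(1/\epsilon)})$ at fixed time, both for quantum dynamics [7] and for dissipative linear equations [8]. These results need bounded generators and finite local dimension. The Koopman generator of a non-linear chain has neither property. Quadratic entanglement growth has been reported for random Gaussian circuits of bosons [9], but there the energy per site diverges.

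In this work, we determine the worst-case growth in $t$ and the optimal exponent of $\log(1/\epsilon)$. The main result is a lower bound $e^{ct^2}$ for Fermi–Pasta–Ulam–Tsingou (FPUT) chains. Small waves carry order $t$ real numbers from each half of the chain to one bond. The non-linearity forms their inner product, and an instability makes order $t$ of its digits visible. Locality therefore keeps the ranks independent of the system size, but the logarithm of the rank can be comparable to that of a lookup table for the light cone.

Section II fixes the setting and Section III states the results. All proofs are in the appendices.

## II. Parameterization of flow maps

Grouping neighbouring variables and adding velocities brings any equation of finite interaction range into the form
$$\dot x_l=f_l(x_{l-1},x_l,x_{l+1}),\qquad x_l\in\mathbb R^q, \tag{1}$$
on $d$ consecutive sites.

**Definition 2** (Analytic chains). *The system (1) is an analytic chain with constants $B,M\ge1$ if each $f_l$ extends holomorphically, bounded by $M$, to the complex points within maximum-norm distance $2$ of $[-B,B]^{3q}$. We write $\Omega_t$ for the set of initial states whose trajectory stays in the cube $[-B,B]^{qd}$ during $[0,t]$.*

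For every $B$, this includes the systems of Ref. [1] with polynomial or trigonometric dictionaries and uniformly bounded coefficients.

The *separation rank* of a function across a cut is the least $R$ for which it is a sum of $R$ products of a function of the left sites and a function of the right sites. Over a finite product dictionary, these numbers are the minimal TT ranks [10]. A lower bound on them applies to all three models of Ref. [1], whatever dictionary is used. All approximants below are Borel functions.

Throughout, $t\ge1$, $0<\epsilon\le1$ and $L:=3+\log(1/\epsilon)$. The positive constants $c,C$ never depend on $d$, $t$ or $\epsilon$.

## III. Rank growth under time evolution

### A. One-dimensional interacting systems

Tabulating the light cone takes $O(t+L)$ digits on each of $O(t+L)$ sites. This gives an approximant bounded by $B$ with rank $\exp O((t+L)^2)$. The dependence on the accuracy can be reduced considerably.

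**Theorem 3** (Tensor representation of the flow). *For an analytic chain, each coordinate of $x_l(t)$ can be approximated within $\epsilon$, uniformly on $\Omega_t$, by a TT over a piecewise polynomial dictionary with ranks at most*
$$\exp\Big[C\big(t^2+\sqrt{tL\log L}\,\big)\Big],\qquad C=C(q,B,M).$$
*This TT depends only on the sites within distance $s=O(t+L)$ of $l$.*

Taking the idle core to be $1$ gives a selection tensor model in the sense of Ref. [1], with $2s+2$ activation types and the same ranks. The proof is in App. A.

### B. The Fermi–Pasta–Ulam–Tsingou chain

In terms of strains $r_l$ and momenta $p_l$, the FPUT equation reads
$$\dot r_l=p_{l+1}-p_l,\qquad \dot p_l=\phi(r_l)-\phi(r_{l-1}),\qquad \phi(r)=r+\alpha r^2+\beta r^3. \tag{2}$$
We take sites $-N,\dots,N$ with fixed ends, $p_{-N}=p_{N+1}=0$. Each force is a cubic polynomial in three consecutive displacements, so its TT ranks are at most four. The potential is non-convex exactly when $\alpha^2>3\beta$.

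**Theorem 4** (Quadratic growth for FPUT). *Let $\alpha^2>3\beta$ and let $B$ be sufficiently large. There are $c,C,\epsilon_0>0$ with the following property. Suppose that $t\ge C$, $N\ge Ct$, and $|F-r_0(t)|\le\epsilon_0$ on $\Omega_t$. If $\beta\le0$, suppose also that $|F|\le B+1$ on the cube. Then the separation rank of $F$ between sites $0$ and $1$ is at least $e^{ct^2}$.*

The extra assumption for $\beta\le0$ replaces the bound that energy conservation supplies in the confining case. The states used in the proof (App. C) have identical positions and differ only by exponentially small momenta.

The theorem also limits simulations by local linear dynamics. Encode each site in $\mathbb C^{p}$ by an arbitrary feature map. Apply $T$ layers of arbitrary linear gates on disjoint pairs of neighbours, and then a product functional. A gate across the cut multiplies the separation rank by at most $p^2$, so the output has rank at most $p^{2T}$.

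**Observation 5** (Local linear embeddings). *If such a circuit produces a function $F$ as in Thm. 4, then $T\log p\ge ct^2/2$. In particular, depth $O(t)$ requires local dimension $e^{\Omega(t)}$.*

### C. Approximation in mean square

Least-squares methods can ignore rare states. The next example shows that this does not remove the quadratic growth in general.

For $0\le j\le N$, place $a_j\in\mathbb R$ at site $-j$ and $(b_j,z_j)\in\mathbb R\times\mathbb C$ at site $j+1$. With $a_{N+1}=b_{N+1}=0$, let
$$\begin{aligned}\dot a_j&=a_{j+1}-2a_j, & \dot z_0&=(1-|z_0|^2+\mathrm i\,a_0b_0)\,z_0,\\ \dot b_j&=b_{j+1}-2b_j, & \dot z_{j}&=z_{j-1}^2-z_{j}\quad(j\ge1).\end{aligned} \tag{3}$$
This is a cubic nearest-neighbour system. The product domain $|a_j|,|b_j|,|z_j|\le1$ is forward invariant, and we give it the uniform probability measure.

**Theorem 6** (Mean-square lower bound). *Let $\epsilon\le1/4$ and $N\ge t+L$. There is an index $j$ such that every $F$ with $\|F-z_j(t)\|_{L^2}\le\epsilon$ has separation rank at least*
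$$C^{-1}\exp\Big[c\big(t^2+\sqrt{L/\log L}\,\big)\Big]$$
*between sites $0$ and $1$.*

The proof is in App. D. Thus the exponent in Thm. 3 is optimal up to a constant factor whenever $L\log L\le t^3$. At fixed time it is optimal up to a factor $O(\log L)$.

## IV. Conclusion and outlook

A law of constant rank can generate a flow of rank $e^{\Theta(t^2)}$, and no analytic chain does worse on bounded trajectories. Tensor networks thus represent flow maps efficiently at a fixed sampling interval, for chains of any length. Over long intervals, the governing equation can be superexponentially more compact than its flow.

Two questions remain open. Theorem 4 uses an unstable equilibrium, so it does not cover convex FPUT potentials such as the example $\alpha=0$, $\beta=0.7$ of Ref. [1]. Unstable breathers are a natural substitute. We also do not know whether the factor $\sqrt t$ in the accuracy term of Thm. 3 is necessary.

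## Appendix A: Proof of Theorem 3

We use maximum norms. Within distance $1$ of the cube, Cauchy's estimates bound the Lipschitz constant and the Taylor coefficients of $f_l$ by $M$.

We first recall the classical light cone estimate [11]. Suppose two curves solve (1), with equal initial data, at all sites at distance less than $J$ from $l$. Suppose that along the time segment $[0,s]\subset\mathbb C$ they stay within distance $1$ of the cube, at all sites up to distance $J$. Iterating the integral equation $J$ times gives
$$|x_l(s)-x_l'(s)|\le2(B+1)(M|s|)^J/J!. \tag{4}$$

As in Refs. [6, 7], we balance the width of a window against the order of an expansion. Fix a large constant $C_0$, a much larger constant $C_1$, and an integer $J\ge C_1(t+\log L)$. Set
$$\delta=(C_0t/J)^J\le e^{-J},\qquad D=\lceil J+L\rceil^3.$$
For the finitely many implied constants used below,
$$D^{O(1)}e^{O(t)}\le\delta^{-1/8},\qquad D^{O(1)}e^{O(t)}\delta^{-1}e^{-cD/t}\le\epsilon\delta/100. \tag{5}$$

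**Step 1: local predictors.** By Picard iteration, every trajectory from $\Omega_t$ extends holomorphically to
$$S=\{s:\operatorname{dist}(s,[0,t])<1/(4M)\},$$
where it stays within $1/4$ of the cube. Divide the state space of each site into $e^{O(t)}$ cells of side at most $h=e^{-2Mt}/8$.

Consider the sites within distance $J$ of $j$. For every pattern of cells on this window that occurs in $\Omega_t$, fix one trajectory $\bar x$ that realizes it. Let $X^{(j)}$ solve the equations of the window, with the two adjacent outside sites prescribed by $\bar x$.

Allow complex initial data within $h$ of the cell centres. By Grönwall's inequality, $X^{(j)}$ stays within $1/4$ of $\bar x$ on $S$, and it is holomorphic in time and in these data. Put $\hat x_j=X^{(j)}_j$.

For an initial state in $\Omega_t$, Eq. (4) shows that $X^{(j)}$ is within $\delta$ of the true trajectory at the sites $j$ and $j\pm1$. Hence $y=x-\hat x$ and $e=f(\hat x)-\dot{\hat x}$ satisfy
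$$y(0)=0,\qquad |y|\le\delta,\qquad |e|\le2M\delta\quad\text{on }S.$$

**Step 2: an equation for the correction.** Write $\dot y=Ay+e+\mathcal N(y)$, where $A$ is the Jacobian of $f$ at $\hat x$ and $\mathcal N$ collects the terms of order at least two. Let $\mathcal I$ denote integration from time $0$. Substituting the integral equation into its linear term repeatedly gives
$$y=(\mathcal IA)^Jy+Ge+G\mathcal N(y),\qquad G=\sum_{i<J}(\mathcal IA)^i\,\mathcal I. \tag{6}$$
On $[0,t]$ we have $\|(\mathcal IA)^J\|\le\delta$ and $\|G\|\le te^{Mt}$.

**Step 3: a finite polynomial system.** On the right of (6), replace $y$ and $\mathcal N(y)$ by their interpolants at the $D+1$ Chebyshev points of $[0,t]$, endpoints included. Both functions are bounded on a Bernstein ellipse with parameter $1+c/t$. The interpolation error is therefore $O(te^{-cD/t})$, and the Lebesgue constant is $O(\log D)$ [12, Thms. 8.2 and 15.2]. At each node, truncate the Taylor series of $\mathcal N$ at degree $D$.

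Let $Y$ be the vector of nodal values of $y/\sqrt\delta$. By (5), it satisfies $Y=P(Y)$ up to an error $\epsilon\delta/100$, where $P$ is a polynomial map with these properties:

- A row belonging to site $j$ has $D^{O(1)}$ coefficients and involves unknowns within distance $J$ of $j$.
- Its coefficients depend only on initial data within distance $2J+1$ of $j$.
- On $\Omega_t$, the sum of their absolute values is at most $D^{O(1)}e^{O(t)}\sqrt\delta\le\delta^{3/8}$.

For the last property, the constant term gains a factor $\sqrt\delta$ from $|e|\le2M\delta$, and the linear term gains $\delta$. A term of degree $a\ge2$ gains $\delta^{(a-1)/2}$ from the rescaling.

Call a function *local* if it depends on at most $4J+3$ consecutive sites and is a polynomial of degree at most $D$ on each pattern of cells. The coefficients of $P$, and also $\hat x_l(t)$, are holomorphic within $h$ of the cell centres. They are bounded there by $D^{O(1)}e^{O(t)}\delta^{-1/2}$. Since actual states lie within $h/2$ of the centres, Taylor truncation at degree $D$ changes them by at most $2^{-D}$ times this bound.

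We may thus make all these functions local, setting them to zero where a required pattern does not occur. By (5), on $\Omega_t$ the row sums remain below $\delta^{1/4}$, and $|Y-P(Y)|\le\epsilon/8$.

**Step 4: expansion.** For complex $|\mu|\le\delta^{-1/8}$, the map $\mu P$ sends the ball of radius $1/2$ into itself with Lipschitz constant at most $1/2$. Its fixed point $Y^*(\mu)$ is holomorphic in $\mu$, and $|Y-Y^*(1)|\le\epsilon/4$.

The coefficient of $\mu^m$ in $Y^*$ is a polynomial of degree $m$ in the coefficients of $P$. By Cauchy's estimate, its size is at most $\delta^{m/8}$. Truncation at order
$$k=\lceil8L/\log(1/\delta)\rceil$$
therefore costs at most $\epsilon/10$. We have approximated $x_l(t)=\hat x_l(t)+y_l(t)$ within $\epsilon$ by a polynomial of degree at most $k$ in $D^{O(1)}$ local functions. These involve only sites within distance $O(kJ)=O(J+L)$ of $l$.

**Step 5: ranks.** This polynomial has $D^{O(k)}$ monomials. Fix one monomial and any cut. The factors that straddle the cut involve only $O(J)$ sites. On each of those sites, their product lies in a space of dimension $e^{O(t)}(kD+1)^q$. The other factors do not raise the separation rank. All TT ranks are thus at most $R$, where
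$$\log R\le C\big[k\log D+J(t+\log D)\big]. \tag{7}$$

If $t\ge\log L$, take $J=\lceil C_1(t+\log L+\sqrt{L\log L/t})\rceil$. Then $\log D=O(t)$, $k\le1+8L/J$, and $\log(J+L)\le\log L+J/L$. Hence (7) is $O(t^2+\sqrt{tL\log L})$.

If $t<\log L$, take $J=\lceil C_1(t+\log L+\sqrt{L/\log L})\rceil$. Then $\log(1/\delta)\ge cJ\log L$, and (7) is $O(\sqrt{L\log L})$. In both cases $J=O(t+L)$. ∎

## Appendix B: Rank estimates for kernels

We regard kernels on $[-1,1]^n\times[-1,1]^n$ as operators on $L^2$ of the uniform probability measure. If $F$ has rank $R$, trace norm duality gives
$$|\mathbb E[\bar\Psi F]|\le\|\Psi\|_{\rm op}\sqrt R\,\|F\|_{L^2}. \tag{8}$$
For an invertible real matrix $G$, Plancherel's theorem gives
$$\|e^{\mathrm i\,a^TGb}\|_{\rm op}^2\le(\pi/2)^n/|\det G|. \tag{9}$$

The next lemma is in the spirit of the result of Hatami, Hosseini and Lovett [13] that the sign of an inner product with many digits has small discrepancy.

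**Lemma 7** (Steep ramps). *Let $n\ge3$, $K\ge128n$ and $u=K\,a\cdot b$. Suppose that $|F|\le B'$ everywhere and that $|F(a,b)-u|\le1/8$ whenever $0\le u\le1$. Then $F$ has rank at least $c(nK)^{-2}(cK)^n$, where $c=c(B')>0$.*

*Proof.* The characteristic function of $a\cdot b$ is $(\operatorname{Si}(\omega)/\omega)^n$, and $0<\operatorname{Si}(\omega)/\omega\le\min(1,2/|\omega|)$. Its density $\varphi$ therefore satisfies $|\varphi'|\le2$ and $\varphi\le\varphi(0)$. Since $|a\cdot b|\le n$, we also have $\varphi(0)\ge1/(2n)$.

Let $\psi_0=1_{[1/2,1]}-1_{[0,1/2]}$. Then $\int\psi_0=0$, $\|\psi_0\|_1=1$ and $\int u\,\psi_0=1/4$.

Real Schwartz functions whose Fourier transform vanishes near $0$ are dense among the real mean-zero functions in $L^1$. Indeed, a bounded function that annihilates them has spectrum in $\{0\}$ and is constant. Choose such a $\psi$ with $\|\psi-\psi_0\|_1\le1/(32B')$, and let $\Psi=K\psi(u)$. Then
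$$\mathbb E[\Psi F]\ge\varphi(0)\Big(\frac14-\frac18-\frac1{32}\Big)-\frac2K\ge\frac1{32n}.$$
Fourier inversion and (9) give $\|\Psi\|_{\rm op}\le CK(C/K)^{n/2}$. Now apply (8). ∎

We also need a standard polynomial inequality. Let $w:[0,1]\to\mathbb C$ be a fixed bi-Lipschitz arc. If $\deg Q<n$ and $\|Q\|$ is the Euclidean norm of its coefficients, then
$$\int_0^1|Q(w(y))|^2\,dy\ge e^{-Cn}\|Q\|^2. \tag{10}$$
To see this, interpolate $Q$ at $w((i+y)/n)$ for $0\le i<n$. The Lagrange denominators have modulus at least $(c/n)^{n-1}i!\,(n-1-i)!\ge e^{-Cn}$. Averaging over $y\in[0,1]$ gives (10).

## Appendix C: Proof of Theorem 4

### A. An unstable bond

Adding a constant to $\phi$ does not affect (2). After an affine change of the strains and a rescaling of momenta and time, we may therefore assume
$$\phi(r)=r(1-r)(1-\vartheta r),$$
with $\vartheta=3/4$, $0$ or $-1$ according as $\beta$ is positive, zero or negative. We first work on the infinite chain.

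The state with $r_0=1$ and all other variables zero is an equilibrium. Let $\xi_l$ be the displacements from it, and put $\rho_l=\xi_{l+1}-\xi_l$. The force in bond $l$ is $c_l\rho_l+\gamma_l\rho_l^2+\vartheta\rho_l^3$. With $g=1-\vartheta>0$, its coefficients are
$$c_0=-g,\quad\gamma_0=2\vartheta-1,\qquad c_l=1,\quad\gamma_l=-(1+\vartheta)\quad(l\ne0).$$

The linearized equation is $\ddot\xi=-H\xi$, where $\langle\xi,H\xi\rangle=\sum_lc_l\rho_l^2$. For $0<|w|<1$, set $\zeta^2=w+w^{-1}-2$, and define $\eta(w)$ by $\eta_{1+j}=-\eta_{-j}=w^j$ for $j\ge0$. With $\mathbf 1_l$ denoting unit vectors,
$$(\zeta^2+H)\eta(w)=(w^{-1}-\kappa^{-1})(\mathbf 1_1-\mathbf 1_0),\qquad\kappa=\frac1{1+2g}. \tag{11}$$
Thus $e=\eta(\kappa)$ has eigenvalue $-\lambda^2$, where $\lambda=\kappa^{-1/2}-\kappa^{1/2}$. The quadratic form of $H$ is non-negative on the hyperplane $\rho_0=0$, so $H\ge0$ on $e^\perp$.

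For $z=(\xi,p)\in\ell^2\times\ell^2$, write the full equation as
$$\dot z=Az+\mathcal Q(z)+O(\|z\|^3),$$
with $\mathcal Q$ quadratic. Put $v=(e,\lambda e)$ and $\chi(z)=\langle e,\lambda\xi+p\rangle/(2\lambda\|e\|^2)$. The spectral theorem gives
$$e^{sA}z=e^{\lambda s}\chi(z)\,v+O((1+s)\|z\|),\qquad s\ge0. \tag{12}$$
Summation by parts gives $\chi(\mathcal Q(z))=c_*\sum_l\omega_l\rho_l^2$ with $c_*\ne0$ and
$$\omega_0=1,\qquad\omega_{\pm l}=\frac{1+\vartheta}{2(2\vartheta-1)}(1-\kappa)\kappa^{l-1}\quad(l\ge1). \tag{13}$$

### B. Interaction of incoming waves

Given a real polynomial $Q$ of degree less than $n$, define momenta on the right half by
$$\sum_{j\ge0}p_{1+j}w^j=w^m(1-w/\kappa)\,Q(w). \tag{14}$$
Set all other initial data to zero. Then $p\perp e$ and $\|p\|\le C\|Q\|$.

Let $\rho^Q_l(s)$ be the strains of the linearized solution. The reflected data $p_l\mapsto-p_{1-l}$ produce the strains $\rho^Q_{-l}$. Waves from the two sides therefore drive the unstable mode through the symmetric form
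$$\mathcal B(Q,Q')=\sum_l\omega_l\int_0^\infty e^{-\lambda s}\rho^Q_{-l}(s)\,\rho^{Q'}_l(s)\,ds.$$

**Lemma 8.** *If $m$ is a sufficiently large constant multiple of $n$, then $\mathcal B(Q,Q)\ge e^{-Cn}\|Q\|^2$.*

*Proof.* Take Laplace transforms on the line $\zeta=\lambda/2+\mathrm iy$. Write $w=e^{-2(a+\mathrm ib)}$ with $a>0$ and $|b|<\pi/2$. On this line, $2\sinh a\cos b=\lambda/2$ and $y=2\cosh a\sin b$. Hence $|w|$ decreases strictly with $|y|$ from its value $w_0\in(\kappa,1)$ at $y=0$, and $|w|=O(y^{-2})$.

Pairing $(\zeta^2+H)\hat\xi=p$ with $\eta(w)$ and using (11) gives $\hat\rho_0=w^{m+1}Q(w)$. For $l<m$, the strains satisfy
$$\zeta^2\hat\rho_l=c_{l+1}\hat\rho_{l+1}-2c_l\hat\rho_l+c_{l-1}\hat\rho_{l-1}.$$
The solution that decays to the left is
$$\hat\rho_{-l}=-gw^l\hat\rho_0\quad(l\ge1),\qquad\hat\rho_l=-g\big[(1-\tau)w^{-l}+\tau w^l\big]\hat\rho_0\quad(1\le l\le m),$$
where $\tau=(1+1/g)(1-w)/(1+w)$. The function $\tau$ is bounded on the line. Since $\tau=1$ at $w=\kappa$, we have $0<\tau<1$ at $w=w_0$.

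By Plancherel's theorem, the terms $|l|\le m$ contribute $(2\pi)^{-1}\int b_m|\hat\rho_0|^2\,dy$ to $\mathcal B(Q,Q)$, where
$$b_m(y)=1+2g^2\operatorname{Re}\sum_{l=1}^m\omega_l\,\bar w^{\,l}\big[(1-\tau)w^{-l}+\tau w^l\big].$$
The summands are $O(\kappa^l)$, so the functions $b_m$ are uniformly bounded and equicontinuous at $0$.

For $\vartheta=3/4$ and $\vartheta=-1$, the weights (13) are non-negative, and $b_m(0)\ge1$. For $\vartheta=0$, we have $g=1$ and $2\sum_{l\ge1}|\omega_l|=1$, so $b_m(0)\ge\tau(w_0)(1-w_0^2)>0$. In every case there is a $y_0>0$, independent of $m$, such that $b_m\ge c$ on $[-2y_0,2y_0]$.

Let $w_1>w_2$ be the values of $|w|$ at $y_0$ and $2y_0$. Decrease $y_0$ until $\kappa w_0^2\le w_2^2$. The contributions are bounded as follows:

- By (10), the range $|y|\le2y_0$ gives at least $w_1^{2m}e^{-Cn}\|Q\|^2$.
- The range $|y|>2y_0$ gives at most $Cnw_2^{2m}\|Q\|^2$ in modulus.
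- The terms $|l|>m$ give at most $Cn(\kappa w_0^2)^m\|Q\|^2$ in modulus. Here we use the formula for $\hat\rho_{-l}$ together with $\|\hat\rho_l\|_{L^2}\le C\|Q\|$, which follows from (12).

For $m/n$ sufficiently large, the first contribution dominates. ∎

### C. Amplification

Let $\delta=e^{-2\lambda t/5}$. Consider initial data $z(0)=\delta z_1+\delta^2z_2$ with $\chi(z_1)=0$, $\|z_1\|\le1$ and $\|z_2\|=O(1)$. Define
$$W=\chi(z_2)+\int_0^\infty e^{-\lambda s}\chi\big(\mathcal Q(e^{sA}z_1)\big)\,ds,\qquad u=\delta^2e^{\lambda t}W.$$

**Lemma 9.** *Let $u_0>0$ be a sufficiently small constant. If $|u|\le u_0$ and $t$ is large, then $\|z(s)\|\le Cu_0$ on $[0,t]$, and*
$$|r_0(t)-1-2u|\le Cu_0^2+o(1)$$
*uniformly as $t\to\infty$.*

*Proof.* Put $h(s)=e^{\lambda(s-t)}$. Let $\tilde z$ solve $\dot{\tilde z}=A\tilde z+\mathcal Q(\delta e^{sA}z_1)$ with $\tilde z(0)=z(0)$. By (12) and Duhamel's formula,
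$$\tilde z(s)=\delta e^{sA}z_1+u\,h(s)\,v+O(\delta^2t^4).$$
Set $E=z-\tilde z$. As long as $\|E\|\le u_0h$, we have
$$\|\dot E-AE\|\le Cu_0^2h^2+Ct^8(\delta h+\delta^3).$$
Since $\|e^{sA}\|\le Ce^{\lambda s}$, it follows that
$$\|E(s)\|\le Ch(s)\big[u_0^2+t^9(\delta+\delta^3e^{\lambda t})\big]=h(s)\big[Cu_0^2+o(1)\big].$$
For small $u_0$ and large $t$, this is less than $u_0h(s)/2$. By continuity the estimate holds on all of $[0,t]$. Finally, the strain of $v$ in bond $0$ equals $2$. ∎

### D. The rank bound

By Lemma 8 there is a $\mathcal B$-orthonormal basis $Q_1,\dots,Q_n$ with $\|Q_i\|\le e^{Cn}$. For $a,b\in[-1,1]^n$, let $z_1$ consist of the momenta (14) for $\sigma\sum_ib_iQ_i$ on the right, and the reflected momenta for $\operatorname{sign}(c_*)\,\sigma\sum_ia_iQ_i$ on the left.

Define $K$ and $\sigma>0$ by
$$K=e^{\lambda t/10},\qquad2|c_*|\sigma^2\delta^2e^{\lambda t}=u_0K.$$
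Then $\sigma=O(e^{-\lambda t/20})$. With $n=\lfloor ct\rfloor$ and $c$ small, each half of $z_1$ has norm at most $1/2$.

The integral in $W$ is the sum of $2|c_*|\sigma^2\,a\cdot b$, a bounded function of $a$, and a bounded function of $b$. Cancel the last two terms by letting $z_2$ consist of momenta at sites $0$ and $1$, respectively. This is possible because $e_0,e_1\ne0$. The left half of the initial state now depends only on $a$, the right half depends only on $b$, and
$$u=u_0K\,a\cdot b.$$

We next pass to the finite chain. The initial perturbation is supported on $|l|=O(t)$. If $|u|\le u_0$, comparison with the equilibrium through (4) bounds the momenta at the two ends by $C(Mt)^j/j!$, where $j=N-O(t)$. For $N\ge Ct$, this bound tends to zero even after multiplication by the Grönwall factor $te^{Mt}$. Lemma 9 therefore also describes the strains and momenta of the finite chain, and these states belong to $\Omega_t$.

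It remains to bound $F$ on the other states $(a,b)$. For $\beta\le0$ this is an assumption. For $\beta>0$, the normalized potential is
$$r^2\Big(\frac12-\frac7{12}r+\frac3{16}r^2\Big)\ge cr^2.$$
All our states have bounded total energy in this normalization. They thus lie in $\Omega_t$ for sufficiently large $B$, and $F$ is bounded on them.

Choose $u_0$ small and then $\epsilon_0$ small. Lemma 9 shows that $(F-1)/(2u_0)$ satisfies the hypotheses of Lemma 7. Subtracting a constant changes the rank by at most one, so
$$\operatorname{rank}F\ge c(nK)^{-2}(cK)^n-1\ge e^{c't^2}.\qquad∎$$

## Appendix D: Proof of Theorem 6

Symbols without a time argument denote initial values. From (3),
$$a_0(s)=e^{-2s}\sum_ia_i\frac{s^i}{i!},$$
and the same formula holds for $b_0(s)$. The phase of $z_0(s)$ is therefore $\theta(s)=\theta(0)+a^TG(s)b$, where
$$G(s)_{ik}=\int_0^se^{-4u}\frac{u^{i+k}}{i!\,k!}\,du.$$

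We condition on $|z_0|\ge1/2$, an event of probability $3/4$. The radial equation gives $|z_0(s)|^{-2}=1+(|z_0|^{-2}-1)e^{-2s}$. Together with $|a_0(s)b_0(s)|\le e^{-2s}$, this yields
$$|z_0(s)|\ge\tfrac12,\qquad|z_0(s)-e^{\mathrm i\theta(\infty)}|\le4e^{-2s}.$$

In both parts below, we fix all variables except $a_i,b_i$ with $i<n$. By Fubini's theorem, this can be done so that the error of $F$ remains at most $2\epsilon/\sqrt3$. The fixed variables change the phase only by a function of $a$ plus a function of $b$. The resulting unimodular factors affect neither ranks nor errors.

**Growth in time.** Let $E_j(s)=|z_j(s)-e^{\mathrm i2^j\theta(\infty)}|$. Then
$$E_{j+1}(s)\le2e^{-s}+2\int_0^se^{-(s-u)}E_j(u)\,du,$$
and induction gives $E_j(s)\le5^{j+1}e^{-s/2}$. For $j=\lfloor t/4\rfloor$, we thus have $E_j(t)\to0$.

For large $t$, the function $F$ is consequently within $1/2$ in $L^2$ of the kernel $\exp(\mathrm i2^ja^TG(\infty)b)$, up to the unimodular factors above. Here
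$$G(\infty)_{ik}=\binom{i+k}{i}4^{-i-k-1}.$$
The Pascal matrix has determinant one, so the leading $n\times n$ block has determinant $4^{-n^2}$. Equations (8) and (9), with $n=\lfloor j/4\rfloor$, give
$$\operatorname{rank}F\ge\tfrac19\,(2^{j+1}/\pi)^n\,4^{-n^2}=2^{j^2/8-O(j)}.$$

**Growth in accuracy.** Take $j=0$ and $n\ge2$. Dividing by the factors above and by $|z_0(t)|$, we obtain an approximation of $\exp(\mathrm i\,a^TG(t)b)$ with error at most $4\epsilon$.

The leading $n\times n$ block of $G(t)$ has trace at most $1/2$. Since $t\ge1$, Eq. (10) bounds its eigenvalues below by $n^{-Cn}$. As in the analysis of Gaussian kernels in Ref. [14], we pass to its eigenbasis.

Restrict $a$ and $b$ to the cube of half-side $n^{-1/2}$ in that basis. This cube lies in $[-1,1]^n$, and the restriction multiplies the normalized error by at most $n^{n/2}$. After rescaling, the kernel is
$$\prod_{i=1}^ne^{\mathrm i\sigma_iu_iv_i},\qquad u_i,v_i\in[-1,1],\quad n^{-Cn}\le\sigma_i\le1.$$

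On the orthonormal functions $1$ and $\sqrt3\,u$, the $i$-th factor has a diagonal matrix, by parity. Its entries have moduli at least $1/2$ and $\sigma_i/4$. The product therefore has $2^n$ singular values of size at least $n^{-Cn^2}$. Hence $\operatorname{rank}F\ge2^n$ whenever $L\ge Cn^2\log n$.

The larger of the two lower bounds proves the theorem. ∎

## References

[1] A. Goeßmann, M. Götte, I. Roth, R. Sweke, G. Kutyniok and J. Eisert, *Tensor network approaches for learning non-linear dynamical laws*, arXiv:2002.12388.

[2] P. Gelß, S. Klus, J. Eisert and C. Schütte, *Multidimensional approximation of nonlinear dynamical systems*, arXiv:1809.02448.

[3] J. Fuksa, M. Götte, I. Roth and J. Eisert, *A quantum inspired approach to learning dynamical laws from data: block-sparsity and gauge-mediated weight sharing*, arXiv:2208.01591.

[4] M. O. Williams, I. G. Kevrekidis and C. W. Rowley, *A data-driven approximation of the Koopman operator: extending dynamic mode decomposition*, J. Nonlinear Sci. 25, 1307 (2015).

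[5] T. J. Osborne, *Efficient approximation of the dynamics of one-dimensional quantum spin systems*, Phys. Rev. Lett. 97, 157202 (2006).

[6] I. Arad, A. Kitaev, Z. Landau and U. Vazirani, *An area law and sub-exponential algorithm for 1D systems*, arXiv:1301.1162.

[7] T. Kuwahara, Á. M. Alhambra and A. Anshu, *Improved thermal area law and quasilinear time algorithm for quantum Gibbs states*, Phys. Rev. X 11, 011047 (2021).

[8] P. Gelß, S. Matera, R. Schneider and A. Uschmajew, *On low-rank tensor train approximability for linear nearest neighbor systems*, arXiv:2607.06453.

[9] Q. Zhuang, T. Schuster, B. Yoshida and N. Y. Yao, *Scrambling and complexity in phase space*, Phys. Rev. A 99, 062334 (2019).

[10] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. 33, 2295 (2011).

[11] C. Marchioro, A. Pellegrinotti, M. Pulvirenti and L. Triolo, *Velocity of a perturbation in infinite lattice systems*, J. Stat. Phys. 19, 499 (1978).

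[12] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM (2013).

[13] H. Hatami, K. Hosseini and S. Lovett, *Sign rank vs discrepancy*, Proc. 35th Computational Complexity Conference (2020).

[14] P. B. Rohrbach, S. Dolgov, L. Grasedyck and R. Scheichl, *Rank bounds for approximating Gaussian densities in the tensor-train format*, arXiv:2001.08187.
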